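# STABILITY WITHOUT CONTRACTION: HORIZON-FREE GUARANTEES FOR SIMPLICIAL RECURRENT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent forecasters on networks run for many steps on operators that are known only approximately. For the gated simplicial model STORM, the existing bound on the effect of a topology perturbation of size $\eta$ grows linearly in time when the update has Lipschitz constant $q=1$, and exponentially when $q>1$. We show that this growth stops. In the same state metric, the error is $\mathcal O(\eta^{1/3}+\sqrt{(q-1)_+})$ at all times, and our finite-time bound is optimal jointly in $q$, $t$ and $\eta$ for $q$ near one. More generally, a STORM update that is non-expansive in *any* norm is Hölder stable uniformly in time. The exponent does not depend on the width or on the size of the complex. Its reciprocal is at most exponential in an explicit memory length, and this is unavoidable when incidence weights vary in time. A generalization bound independent of the sequence length follows at $q=1$.

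## 1 INTRODUCTION

Traffic and water networks produce long streams of measurements on nodes, edges and higher-order groups. A model that processes such a stream applies the same estimated operators at every step, so any error in them is injected repeatedly. Contraction keeps the injected errors from accumulating, but it also forces the model to forget exponentially fast.

STORM (Anonymous, 2026) is an LSTM whose gates are computed by simplicial filters. Its stability theorem states that, if the update is $q$-Lipschitz in a particular metric $d_w$, a perturbation of size $\eta\le1$ changes the output at time $t$ by
$$\mathcal O\big(\eta\,\Psi_t(q)\big),\qquad \Psi_t(q):=\sum_{s=0}^{t-1}q^s .$$
At $q=1$, this guarantee is lost after about $1/\eta$ steps.

**Related works.** Stability to graph perturbations was studied for feedforward networks by Gama et al. (2020). Ruiz et al. (2020) treated recurrent networks, with bounds that grow polynomially in time. Time-uniform incremental guarantees for LSTMs rest on strict contraction (Miller & Hardt, 2019; Terzi et al., 2021; Bonassi et al., 2023). De Carli et al. (2026) obtain unconditional stability for a different cell by removing state feedback from its gates.

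The closest result at the boundary is due to Mayer (2017). He proved the echo state property for ungated networks whose recurrent matrix has largest singular value one, using a weak contraction inequality $e^+\le e-\kappa e^{\nu}$. We borrow that form of inequality. In his setting it comes from the activation and the Euclidean norm. An LSTM also has a linear memory path and multiplicative gates, and our norm is arbitrary. Duvall & Sontag (2024) study convergence of autonomous non-expansive flows, and Borwein et al. (2017) use Łojasiewicz-type inequalities for averaged iterations in Hilbert space.

**Motivation.** An argument that uses only Lipschitz constants cannot improve on $t\eta$ at $q=1$ (Remark C.1). The question is whether the actual nonlinearities of the cell prevent errors from accumulating, whatever the weights and whatever norm certifies non-expansiveness.

**Contributions.** We show that they do.

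- **C1. Stability in any norm.** We bound the error uniformly in time assuming only that products of Jacobians are bounded (Theorem 1).
- **C2. A cube-root law.** In the metric $d_w$, we replace $\eta\Psi_t(q)$ by $\min\{\eta\Psi_t(q),\,\eta^{1/3}+\sqrt{(q-1)_+}\}$ (Theorem 2). This also strengthens the generalization bound of STORM (Corollary 1).
- **C3. Optimality.** We match Theorem 2 on every complex without isolated vertices. We also show that the exponential dependence in Theorem 1 is necessary under its hypotheses (Propositions 1 and 2).

## 2 BACKGROUND

Consider an oriented simplicial complex of order $K$ with $n_k$ simplices of order $k$. Its boundary matrices are $\mathbf B_k\in\mathbb R^{n_{k-1}\times n_k}$, and its Laplacians are $\mathbf L_k^\downarrow=\mathbf B_k^\top\mathbf B_k$ and $\mathbf L_k^\uparrow=\mathbf B_{k+1}\mathbf B_{k+1}^\top$. At order $k$, a simplicial filter of degree $P$ maps a multi-order signal $\mathbf Z$ to a sum of terms
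$$(\mathbf L_k^{\downarrow})^p\mathbf Z^{(k)}\mathbf\Theta,\quad(\mathbf L_k^{\uparrow})^p\mathbf Z^{(k)}\mathbf\Theta,\quad(\mathbf L_k^\downarrow)^p\mathbf B_k^\top\mathbf Z^{(k-1)}\mathbf\Theta,\quad(\mathbf L_k^\uparrow)^p\mathbf B_{k+1}\mathbf Z^{(k+1)}\mathbf\Theta,$$
where $0\le p\le P$ and each term has its own coefficient matrix. We allow the incidence weights to depend on time. A fixed complex is a special case.

With hidden width $H$, there are $m=H\sum_kn_k$ scalar *cells*. For all signals and states we use the root-mean-square norm $\|x\|=\|x\|_F/\sqrt m$ and its inner product $\langle\cdot,\cdot\rangle$. We write $|x|$ for the entrywise absolute value and $\|x\|_\infty$ for its largest entry.

## 3 THE STORM RECURRENCE

The state is $S=(h,c)\in\mathbb R^m\times\mathbb R^m$, initialized at zero. Each pre-activation $G_i,G_z,G_o,G_\tau$ is the sum of a filter of $h$, a filter of the input $\mathbf X_t$, and a bias. It is therefore affine in $h$ and independent of $c$. With $\sigma$ the sigmoid and all operations entrywise, set
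$$f=\exp\!\Big(\frac{-\Delta_t}{\operatorname{clamp}(\operatorname{softplus}G_\tau,\tau_{\min},\tau_{\max})}\Big),\qquad u=\sigma(G_i)\tanh G_z,\qquad o=\sigma(G_o).\tag{1}$$
The update $\Phi_t(h,c)=(h^+,c^+)$ is
$$c^+=fc+u,\qquad h^+=o\tanh c^+ .\tag{2}$$
The output at order $k$ is $\mathbf Y_t^{(k)}=h_t^{(k)}\mathbf W^{(k)}_{\rm out}+\mathbf 1(\mathbf b^{(k)}_{\rm out})^\top$.

For time steps $\Delta_t\ge\Delta_{\min}$ we have $f\le\gamma:=e^{-\Delta_{\min}/\tau_{\max}}<1$. Hence the following box is invariant:
$$\mathfrak S=\{(h,c):\|h\|_\infty\le1,\ \|c\|_\infty\le(1-\gamma)^{-1}\}.$$

## 4 THEORETICAL ANALYSIS

We compare two runs with the same parameters and inputs, one on the reference operators and one on perturbed operators. Their discrepancy is $\mathcal E_t:=\|\mathbf Y_t-\widehat{\mathbf Y}_t\|$. Minimizing over relabelings, as in Anonymous (2026), can only decrease it. Proofs are in the appendices.

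**Assumptions.** The first two assumptions fix a constant $R\ge1$.

- **A1 (Bounded data).** In both runs and at all times, $R$ bounds $K$, $P$, $\|\mathbf X_t\|$, the Euclidean norms of the readout biases, and the operator norms of the boundary, Laplacian, coefficient and readout matrices. It bounds $\|G_g\|_\infty$ for every gate $g$ whenever $\|h\|_\infty\le1$. The numbers $\Delta_{\min},\Delta_t,\tau_{\min},\tau_{\max}$ lie in $[1/R,R]$.
- **A2 (Perturbation).** Each boundary matrix and Laplacian changes by at most $R\eta$ in operator norm, where $0\le\eta\le1$.

For $\eta\le 1$, Assumptions E.1–E.5 of Anonymous (2026) imply A1 and A2 for some $R$. For their support-preserving perturbations, $R$ is independent of the number of simplices when degrees and input entries are bounded.

The third assumption concerns only the reference update. It has a general and a special form.

- **A3 (Jacobian products).** There are $q>0$ and $\varrho\ge1$ such that $\|J_t\cdots J_{s+1}\|_{\rm op}\le\varrho\,q^{t-s}$ for all $s<t$. Here each $J_r$ is the Jacobian of $\Phi_r$ at an arbitrary interior point of $\mathfrak S$ where it exists.
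- **A3′ (Weighted metric).** For some $\lambda>0$, each $\Phi_t$ is $q$-Lipschitz on $\mathfrak S$ in
$$d_w(S,S')=\max_k\|h^{(k)}-h'^{(k)}\|_F+\lambda\max_k\|c^{(k)}-c'^{(k)}\|_F .$$

A3′ is the Lipschitz condition of Anonymous (2026, Definition E.1), required only on the invariant box. If the updates are $q$-Lipschitz on $\mathfrak S$ in any fixed norm, then A3 holds, with $\varrho$ the distortion between that norm and the Euclidean one.

**Stability Under Topology Perturbations.** Define the memory length
$$W:=\left\lceil\frac{\log(2\varrho)}{\log(1/\gamma)}\right\rceil .$$

**Theorem 1 (Stability without contraction).** *There is an absolute constant $A\ge2$ with the following property. Under A1–A3, with $\nu=A^W$, for every $t\ge1$,*
$$\mathcal E_t\le C\min\Big\{\eta\,\Psi_t(q),\ \ \eta^{1/\nu}+(q-1)_+^{1/(\nu-1)}\Big\},\tag{3}$$
*where $C$ depends only on $R$ and $\varrho$. In particular, if $q\le1$, then $\sup_t\mathcal E_t\le C\eta^{1/\nu}$.*

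Thus a non-strict certificate in any norm suffices for time-uniform stability. The exponent depends only on $\gamma$ and $\varrho$. In the metric $d_w$ it is universal and explicit.

**Theorem 2 (Cube-root law).** *Under A1, A2 and A3′, inequality (3) holds with $\nu=3$:*
$$\mathcal E_t\le C\min\Big\{\eta\,\Psi_t(q),\ \ \eta^{1/3}+\sqrt{(q-1)_+}\Big\},\tag{4}$$
*where $C$ depends only on $R$ and $\lambda$.*

The resulting guarantees for $\sup_t\mathcal E_t$ compare as follows, up to constants.

| Regime | Anonymous (2026), Theorem 1 | Theorem 2 |
|---|---|---|
| $q<1$ | $\eta/(1-q)$ | $\min\{\eta/(1-q),\ \eta^{1/3}\}$ |
| $q=1$ | diverges linearly in $t$ | $\eta^{1/3}$ |
| $q>1$ | diverges exponentially in $t$ | $\eta^{1/3}+\sqrt{q-1}$ |

Both proofs use one feature of the cell. The gates do not depend on $c$, so each memory coordinate can be shifted separately without changing any gate. If two states nearly attain the Lipschitz constant, no common shift can move their images much further apart. This constrains every cell, and the constraints are incompatible with a forget gate below one.

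**Generalization Bound.** Let $\mathcal R$ and $\widehat{\mathcal R}_M$ be the expected and empirical risks of $\mathbf Y_T$, for $M$ i.i.d. examples with inputs of length $T$. The loss takes values in $[0,B_\ell]$ and is $L_\ell$-Lipschitz in the prediction, in Frobenius norm. The parameters range over a fixed set $\Theta\subset\mathbb R^d$ of diameter $D_\Theta$.

**Corollary 1.** *Suppose A1 and either A3 or A3′ hold uniformly over $\Theta$ and the inputs, with $q\ge1$. Let $\nu$ be the corresponding exponent and $s_q=\min\{1,(q-1)^{1/(\nu-1)}\}$. With probability at least $1-\delta$, for all $\theta\in\Theta$,*
$$\mathcal R(\theta)\le\widehat{\mathcal R}_M(\theta)+CL_\ell\sqrt{\frac{md}{M}}\Big(\sqrt{\log(2+D_\Theta)}+s_q\sqrt{T\log q}\Big)+B_\ell\sqrt{\frac{\log(1/\delta)}{2M}},$$
*where $C$ has the same dependencies as in the corresponding theorem.*

The factor $\sqrt m$ comes from the unnormalized loss and is also present in Theorem 2 of Anonymous (2026). The temporal factor there is $\Psi_T(q)$. Covering the parameter set, as in Chen et al. (2020), reduces it to order $\sqrt{1+\log\Psi_T(q)}$, which still diverges at $q=1$. Under A3′, our factor is at most of order $1+(q-1)\sqrt T$.

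## 5 OPTIMALITY RESULTS

**The cube-root law.** The first construction uses fixed operators and a perturbation that is admissible in the original sense.

**Proposition 1.** *Fix any complex, an order $1\le k\le K$, a width $H$, and $q\in[\frac12,\frac32]$. There is a STORM with constant inputs that satisfies A3′ with $\lambda=\frac12$ and has the following property. If all boundary matrices are multiplied by $1+\eta$, with $0\le\eta\le\frac12$, then for all $t\ge1$,*
$$\mathcal E_t\ge\frac1{26}\sqrt{\frac{n_kH}{m}}\,\min\Big\{\eta\,\Psi_t(q),\ \ \eta^{1/3}+\sqrt{(q-1)_+}\Big\}.$$
*A1 and A2 hold with $R$ depending only on $K$ and $\max_j\|\mathbf B_j\|_{\rm op}$.*

Without isolated vertices we have $n_0\le2n_1$, so some $k\ge1$ satisfies $n_kH/m\ge1/(K+2)$. Hence (4) is sharp simultaneously in $t$, $\eta$ and $q\in[\frac12,\frac32]$.

**The general exponent.** Under A3 alone, no universal exponent exists.

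**Proposition 2.** *Let $\gamma\in(0,1)$ and let $r\ge1$ be an integer. There is a STORM of width two on a single edge, with periodic inputs and incidence weights, that satisfies A3 with $q=1$ and $\varrho=12\gamma^{-3r}$. For $0\le\eta\le\frac12$ it admits perturbations satisfying A1 and A2 such that*
$$\sup_t\mathcal E_t\ge\kappa\,\eta^{1/3^r}.$$
*The constants $R$ and $\kappa>0$ do not depend on $\eta$.*

Here $W=3r+\lceil\log24/\log(1/\gamma)\rceil$. For large $r$, any valid exponent in Theorem 1 therefore satisfies $\nu\ge3^{W/4}$.

## 6 CONCLUSION

STORM does not need strict contraction to be stable over an unbounded horizon. Non-expansiveness in any norm is enough, at the price of a Hölder rather than a Lipschitz dependence on the perturbation. In the metric of the original analysis, the exact Hölder exponent is $1/3$.

## APPENDIX

## A GENERAL STABILITY PROOF

We first prove a rigidity property of a single cell. We then propagate it backward through a window of $W+1$ steps and obtain a weak contraction inequality, from which Theorem 1 follows.

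### A.1 Setting

Constants $C,\kappa>0$ depend only on $R$ and $\varrho$ and may change between occurrences. We write $\mathbb E_j$ for the average over cells, and $\Phi_{r,t}=\Phi_t\circ\dots\circ\Phi_{r+1}$.

**Inner box.** Put $\zeta=1-\tanh R$. Since $|u|\le1-\zeta$, both runs preserve the convex set
$$\mathfrak S_0=\{(h,c):\|h\|_\infty\le1,\ \|c\|_\infty\le(1-\zeta)/(1-\gamma)\}.$$
If $(h,c)\in\mathfrak S_0$ and $\|z\|_\infty\le\zeta$, then $(h,c+z)\in\mathfrak S$.

**Norms.** Let $\mathcal J_t$ be the closed convex hull of the Jacobians of $\Phi_t$ in A3. By multilinearity, A3 extends to these compact sets. Following Rota & Strang (1960), define
$$\|v\|_s=\sup\{q^{s-t}\|J_t\cdots J_{s+1}v\|:\ t\ge s,\ J_r\in\mathcal J_r\},$$
where the empty product is the identity. Then $\|v\|\le\|v\|_s\le\varrho\|v\|$, and $\|Jv\|_t\le q\|v\|_{t-1}$ for $J\in\mathcal J_t$.

Call $w$ a *$t$-functional* if $\langle w,v\rangle\le\|v\|_t$ for all $v$. Taking $v=w$ gives $\|w\|\le\varrho$.

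**Mean value matrices.** For $S,S'\in\mathfrak S$ there is $J\in\mathcal J_t$ with
$$\Phi_tS-\Phi_tS'=J(S-S').\tag{5}$$
Indeed, $\Phi_t$ is Lipschitz on $\mathfrak S$. By the theorems of Rademacher and Fubini, we can integrate its Jacobian along almost every small translate of an interior segment. Compactness of $\mathcal J_t$ then gives (5) for all segments. In particular,
$$\|\Phi_tS-\Phi_tS'\|_t\le q\|S-S'\|_{t-1}.\tag{6}$$
By (2), the column of any $J\in\mathcal J_t$ indexed by $c_j$ is supported on rows $h_j$ and $c_j$, and its two entries lie in $[0,\gamma]$.

### A.2 Rigidity of one cell

A *datum* consists of five affine functions $G_i,G_z,G_o,G_\tau,c$ of $s\in[0,1]$, positive numbers $\Delta$, $\zeta$ and $\tau_{\min}\le\tau_{\max}$, and a unit vector $(a,b)\in\mathbb R^2$. Equations (1)–(2) define scalar functions $f,u,o,c^+,h^+$ of $s$. Shifting $c$ by $z$ and pairing the new state with $(a,b)$ gives
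$$F(s,z)=a\,o(s)\tanh\big(c^+(s)+f(s)z\big)+b\,\big(c^+(s)+f(s)z\big).$$
Define four nonnegative continuous functions of the datum:
$$U_1=\max_s|c^+(s)-c^+(0)|,\qquad V_1=|c(1)-c(0)|,$$
$$U_2=\max_{s\le s',\,|z|\le\zeta}\big[F(s',z)-F(s,z)-F(s',0)+F(s,0)\big],$$
$$V_2=|a|\,\big(|h^+(1)-h^+(0)|+V_1\big).$$
For real $\rho\ge1$, let $\mathcal D_\rho$ be the compact set of data whose affine functions are bounded by $\rho$ in absolute value and whose four positive numbers lie in $[1/\rho,\rho]$.

We use two published facts.

- **(F1)** Every subset of $\mathbb R$ that is first-order definable in $(\mathbb R,+,\cdot,\exp)$ is a finite union of points and intervals (Wilkie, 1996).
- **(F2)** Let $\omega:(0,1)\to\mathbb R$ be definable in the real field with restricted analytic functions. Then either $\omega$ vanishes near $0$, or $\omega(x)\sim c_0x^p$ as $x\downarrow0$, with $c_0\ne0$ and $p\in\mathbb Q$ (van den Dries, 1986; van den Dries & Miller, 1996).

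**Lemma A.1 (Cell rigidity).** *There is an absolute constant $\alpha\in(0,1]$ such that, for every $\rho$ and some finite $C_\rho$, we have $V_l\le C_\rho U_l^\alpha$ on $\mathcal D_\rho$ for $l=1,2$.*

*Proof.* The clamp divides $[0,1]$ into at most three nondegenerate intervals. On each, either $f$ is constant, or $f=\exp(-\Delta/\operatorname{softplus}G_\tau)$ with $G_\tau$ nonconstant. The formulas valid on one interval extend analytically to $\mathbb R$, and identities between them persist. In the second case, the extension of $f$ tends to $0$ at one end of $\mathbb R$ and to $1$ at the other.

*Step 1: $U_1=0$ implies $V_1=0$.* Extend from any one interval. Since $c^+$ is constant, $fc=c^+-u$ is bounded on $\mathbb R$. The function $f$ has a positive limit at one end, so the affine function $c$ is constant.

*Step 2: $U_2=0$ implies $V_2=0$.* We may assume $a\ne0$. For all $s\le s'$, the function $z\mapsto F(s',z)-F(s,z)$ has a local maximum at $0$. Hence
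$$\partial_zF(s,0)=f\,\big(a\,o\operatorname{sech}^2c^++b\big)$$
equals a constant $p_0$.

Fix an interval and extend to $\mathbb R$. The function $p_0/f=a\,o\operatorname{sech}^2c^++b$ is bounded, so either $p_0=0$ or $f$ is constant. In both cases $o\operatorname{sech}^2c^+$ is a positive constant. Thus $o=\sigma(G_o)$ is bounded away from zero on $\mathbb R$, which forces $G_o$ to be constant. Then $\operatorname{sech}^2c^+$ is constant, and by continuity so is $c^+$.

This holds on each interval, so $c^+$ and $h^+$ are constant on $[0,1]$. Step 1 now gives $V_2=0$.

*Step 3: A uniform exponent.* This is a standard o-minimal argument for the Łojasiewicz inequality. Fix $l$ and put
$$\omega_\rho(x)=\max\{V_l:\ \text{datum in }\mathcal D_\rho,\ U_l\le x\}.$$
By Steps 1–2 and compactness, $\omega_\rho(x)\to0$ as $x\downarrow0$. For fixed $\rho$, only analytic functions on compact sets, maxima and minima enter this definition, so (F2) applies. Either $\omega_\rho$ vanishes near $0$, or $\omega_\rho(x)\sim c_0x^{p(\rho)}$ with $p(\rho)$ a positive rational.

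Jointly in $(\rho,x)$, the function $\omega_\rho(x)$ is definable in $(\mathbb R,+,\cdot,\exp)$. So is the partial function $p(\rho)=\lim_{x\downarrow0}\log\omega_\rho(x)/\log x$. Its range is a definable set contained in $\mathbb Q$, and is therefore finite by (F1).

Let $\alpha$ be the minimum of $1$ and these finitely many values, over $l=1,2$. Each $\omega_\rho$ is bounded, so $\omega_\rho(x)\le C_\rho x^\alpha$ for all $x\ge0$. Finally, $V_l\le\omega_\rho(U_l)$. □

### A.3 Backward propagation

In this subsection and the next, $1\le q\le2$ and $\beta=\alpha/2$. Fix a $t$-functional $w=(a,b)$, where $a$ pairs with $h$ and $b$ with $c$. For $r<t$ and $S,S'\in\mathfrak S_0$, define the *deficit*
$$D_r(S,S')=q^{t-r}\|S-S'\|_r-\langle w,\Phi_{r,t}S-\Phi_{r,t}S'\rangle\ \ge0.$$
Let $S(s)=S'+s(S-S')$ for $s\in[0,1]$. Then
$$D_r(S(s),S')\le D_r(S,S'),\qquad D_{r+1}(\Phi_{r+1}S,\Phi_{r+1}S')\le D_r(S,S').\tag{7}$$
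The first inequality holds because $D_r(S,S(s))+D_r(S(s),S')=D_r(S,S')$. The second, for $r+1<t$, follows from (6).

**Lemma A.2.** *Let $S=(h,c)$ and $S'=(h',c')$ lie in $\mathfrak S_0$, and let $1\le t-r\le W+1$. Then*
$$\langle|a|,|c-c'|\rangle\le C\,D_r(S,S')^{\beta^{t-r}}.$$
*If $r=t-1$, the same bound holds for $\langle|a|,|h^+-h'^+|\rangle$.*

*Proof.* Write $D=D_r(S,S')$, and note that $D\le C$. Along $S(s)$, each cell $j$ supplies the affine functions of a datum in $\mathcal D_\rho$, where $\rho$ depends only on $R$. We use induction on $t-r$.

*Step 1: $r=t-1$.* Define $F_j$, $U_{2,j}$ and $V_{2,j}$ using the unnormalized vector $w_j=(a_j,b_j)$. Let $(s_j,s_j',z_j)$ attain $U_{2,j}$, and cut $[0,1]$ at all the points $s_j,s_j'$.

On a resulting piece $[s,s']$, put $\tilde z_j=z_j$ if $[s,s']\subset[s_j,s_j']$, and $\tilde z_j=0$ otherwise. Shift the memory coordinates of both $S(s)$ and $S(s')$ by $\tilde z$. The shifted states lie in $\mathfrak S$, so (6) gives
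$$\mathbb E_j\big[F_j(s',\tilde z_j)-F_j(s,\tilde z_j)\big]\le q\,(s'-s)\|S-S'\|_r .$$
Summed over the pieces, the left side equals $\langle w,\Phi_tS-\Phi_tS'\rangle+\mathbb E_jU_{2,j}$. Therefore $\mathbb E_jU_{2,j}\le D$.

By homogeneity, Lemma A.1 gives $V_{2,j}\le C\|w_j\|_2^{1-\alpha}U_{2,j}^\alpha$. Since $\mathbb E_j\|w_j\|_2\le\varrho$, Hölder's inequality yields $\mathbb E_jV_{2,j}\le CD^\alpha\le CD^\beta$. This proves both claims for $r=t-1$.

*Step 2: $r<t-1$.* Let $c^+(s)$ be the memory component of $\Phi_{r+1}S(s)$, and put $\epsilon=D^{\beta^{t-r-1}}$. By (7) and the induction hypothesis,
$$\mathbb E_j\,|a_j|\,|c_j^+(s)-c_j^+(0)|\le C\epsilon\qquad\text{for every }s\in[0,1].$$
A $\Lambda$-Lipschitz function $g$ on $[0,1]$ with $g(0)=0$ satisfies $\max|g|^2\le2\Lambda\int_0^1|g|$. Each $c_j^+$ is $C$-Lipschitz in $s$, so integration gives $\mathbb E_j|a_j|U_{1,j}^2\le C\epsilon$. Lemma A.1 and Hölder's inequality now give
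$$\mathbb E_j|a_j||c_j-c_j'|\le C\,\mathbb E_j|a_j|(U_{1,j}^2)^{\beta}\le C\big(\mathbb E_j|a_j|\big)^{1-\beta}\big(\mathbb E_j|a_j|U_{1,j}^2\big)^\beta\le C\epsilon^\beta .$$
The induction has at most $W+1$ steps, so the final constant depends only on $R$ and $\varrho$. □

### A.4 Weak contraction

**Lemma A.3.** *Let $n=W+1$ and $\nu=\beta^{-W}$. For any $t$ and $S,S'\in\mathfrak S_0$, with $e=\|S-S'\|_t$,*
$$\|\Phi_{t,t+n}S-\Phi_{t,t+n}S'\|_{t+n}\le q^ne-\kappa e^\nu.\tag{8}$$

*Proof.* Relabel the initial time as $0$. Let $\delta_t=(\delta h_t,\delta c_t)=\Phi_{0,t}S-\Phi_{0,t}S'$, and let $D=q^ne-\|\delta_n\|_n\in[0,C]$. By (5), $\delta_t=J_t\delta_{t-1}$ for some $J_t\in\mathcal J_t$.

Choose an $n$-functional $w_n$ with $\langle w_n,\delta_n\rangle=\|\delta_n\|_n$, and set $w_{t-1}=J_t^\top w_t/q$. Each $w_t=(a_t,b_t)$ is a $t$-functional, and
$$\langle w_t,\delta_t\rangle=q^{t-n}\|\delta_n\|_n\ge q^te-D.$$
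So the deficit of the initial pair with respect to $w_t$ is at most $D$. By (7), the same holds for the pair at time $1$ when $t\ge2$. Lemma A.2 therefore gives
$$\langle|a_1|,|\delta h_1|\rangle+\sum_{t=2}^n\langle|a_t|,|\delta c_1|\rangle\le CD^{\beta^W}.$$

The form of the memory columns of $J_t$ gives $|b_{t-1}|\le\gamma(|a_t|+|b_t|)$ entrywise. Hence $|b_1|\le\sum_{t=2}^n|a_t|+\gamma^W|b_n|$. Using $\|b_n\|\le\varrho$, $\|\delta c_1\|\le qe$ and $\gamma^W\varrho\le\frac12$, we obtain
$$qe-D\le\langle w_1,\delta_1\rangle\le CD^{\beta^W}+\tfrac12qe .$$
Thus $e\le CD^{1/\nu}$, which is (8). □

### A.5 Proof of Theorem 1

Take $A=2/\alpha$, so that $\nu=A^W$. Let $S_t,\widehat S_t$ be the states of the two runs and $e_t=\|S_t-\widehat S_t\|_t$. The readout gives $\mathcal E_t\le Ce_t$.

*Step 1: One-step error.* Fix $S\in\mathfrak S_0$. Each filter term applies at most $P+1$ topological operators to $h$ or $\mathbf X_t$. Replacing these operators one at a time and using A1–A2 gives $\|\widehat G_g-G_g\|\le C\eta$. Each cell update is $C$-Lipschitz in its four pre-activations, so
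$$\|\widehat\Phi_tS-\Phi_tS\|\le C\eta.\tag{9}$$
Consequently $e_t\le qe_{t-1}+C\eta$. As in the original analysis, this gives the first term of (3).

*Step 2: Reduction.* For the second term we may replace $q<1$ by $1$. If $q>2$, the bound follows from $\mathcal E_t\le2R$. So assume $1\le q\le2$.

*Step 3: A barrier.* By (6) and (9), $\|\widehat S_{t+n}-\Phi_{t,t+n}\widehat S_t\|_{t+n}\le C\eta$. With (8), this gives constants $C_1,\kappa$ such that
$$e_{t+n}\le e_t+C_1(q-1)e_t+C_1\eta-\kappa e_t^\nu .$$
Set
$$E=\max\Big\{(2C_1\eta/\kappa)^{1/\nu},\ \big(2C_1(q-1)/\kappa\big)^{1/(\nu-1)}\Big\}.$$
If $e_t\ge E$, then $e_{t+n}\le e_t$. Otherwise $e_{t+n}\le(1+C_1)E+C_1\eta$. Since $e_0=0$, the latter bound holds at every multiple of $n$. Step 1 extends it to all other times at the cost of a constant factor. As $\eta\le\eta^{1/\nu}$, this proves (3). □

## B CUBE-ROOT PROOF

**Setting.** Constants now depend on $R$ and $\lambda$. Write $[x]=\max_k\|x^{(k)}\|_F/\sqrt m$, a norm that is monotone in $|x|$. Put $\|S\|_*=[h]+\lambda[c]$. This norm induces $d_w/\sqrt m$ and is equivalent to $\|\cdot\|$ up to constants.

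Assume A3′ with $1\le q\le2$. Fix one update $\Phi$ and states $S,S'\in\mathfrak S_0$. Primes mark quantities computed from $S'$, and $\delta$ marks differences. Set
$$e=\|S-S'\|_*,\qquad D=qe-[\delta h^+]-\lambda[\delta c^+]\ge0 .$$

**Lemma B.1 (Memory differences cause a loss).** $D\ge\kappa[\delta c]^3$.

*Proof.* Compare through the state $(h,c')$. Changing $h$ to $h'$ contributes at most $q[\delta h]$, so it suffices to treat $h=h'$. Both states then have the same gates. Put $v=\delta c$.

For real $p<p'$,
$$\tanh p'-\tanh p\le2\tanh\Big(\frac{p'-p}2\Big)\max_{[p,p']}\operatorname{sech}^2 .\tag{10}$$
If $0\in[p,p']$, this holds because the centered interval maximizes the increment of $\tanh$. If $p>0$, the addition formula bounds the left side by $\operatorname{sech}^2p\,\tanh(p'-p)$, and $\tanh x\le2\tanh(x/2)$ for $x\ge0$. The case $p'<0$ is symmetric.

Choose $c_j^*$ between $c_j$ and $c_j'$ to maximize $\mu_j=\operatorname{sech}^2(f_jc_j^*+u_j)$, and put $y=o\mu fv$. The derivative of $\Phi(h,\cdot)$ at $c^*$ in direction $v$ is $(y,fv)$. By A3′,
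$$D_0:=q\lambda[v]-[y]-\lambda[fv]\ge0 .$$
By (10) and concavity of $\tanh$ on $[0,\infty)$,
$$|\delta h^+|\le2o\mu\tanh(f|v|/2)\le2\tanh(|y|/2).$$
The entries of $y$ are bounded, so $(\delta h_j^+)^2\le y_j^2-2\kappa y_j^4$.

Each order has at most $m$ cells. Within one order, Cauchy–Schwarz therefore gives $\frac1m\sum y_j^4\ge r^4$, where $r^2=\frac1m\sum y_j^2$. The corresponding block of $\delta h^+$ has normalized norm at most $r-\kappa r^3$. For small $\kappa$, this expression increases on the bounded range of $r$. Hence $[\delta h^+]\le[y]-\kappa[y]^3$, and
$$D\ge D_0+\kappa[y]^3 .$$
If $[y]\ge\frac12(1-\gamma)\lambda[v]$, the second term proves the claim. Otherwise $D_0\ge\frac12(1-\gamma)\lambda[v]\ge\kappa[v]^3$, because $[v]\le C$. □

**Lemma B.2 (Surviving differences reach the memory).** $e\le C\,(D+[\delta c^+])$.

*Proof.* Write $Q=D+[\delta c^+]$, so that $qe\le[\delta h^+]+CQ$. After both memories are shifted by $z$, with $\|z\|_\infty\le\zeta$, the output differences are
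$$\delta h^+(z)=o\tanh(c^++fz)-o'\tanh(c'^++f'z),\qquad\delta c^+(z)=\delta c^++z\,\delta f .$$
By A3′,
$$[\delta h^+(z)]+\lambda[\delta c^+(z)]\le qe\le[\delta h^+]+CQ.\tag{11}$$

*Step 1: Output gate.* Take $z_j=\pm\zeta$ with the sign of $c_j^+$, using $+$ at zero. Put $M_o=[\delta o\,\tanh(c^++fz)]$. Since $f\ge e^{-R^2}$ and $c^+$ is bounded,
$$1\ge|\tanh(c^++fz)|\ge|\tanh c^+|+\kappa .$$
It follows that $[\delta o]\le M_o/\kappa$ and $[\delta o\tanh c^+]\le(1-\kappa)M_o$. Since $\tanh$ is 1-Lipschitz,
$$[\delta h^+]\le(1-\kappa)M_o+Q,\qquad[\delta h^+(z)]\ge M_o-Q-[\delta f].$$
Substituting in (11) gives $\kappa M_o\le CQ+[\delta f]$. Hence
$$[\delta o]\le C(Q+[\delta f]).\tag{12}$$

*Step 2: Forget gate.* Now shift all cells by the same scalar $z$. The second derivative of $\delta h^+(z)$ is bounded entrywise by $C(|\delta o|+|\delta f|+|\delta c^+|)$. For $0<z\le\zeta$, Taylor's formula and (12) give
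$$\tfrac12\big([\delta h^+(z)]+[\delta h^+(-z)]\big)\ge[\delta h^+]-Cz^2(Q+[\delta f]).$$
Also $[\delta c^+(z)]+[\delta c^+(-z)]\ge2z[\delta f]$. Averaging (11) over $\pm z$ yields
$$\lambda z[\delta f]\le CQ+Cz^2[\delta f].$$
A sufficiently small constant $z$ gives $[\delta f]\le CQ$. By (12), $[\delta h^+]\le[\delta o]+[\delta c^+]\le CQ$, and so $e\le CQ$. □

**Proof of Theorem 2.** Consider two consecutive reference updates of a pair in $\mathfrak S_0$, with losses $D_1$ and $D_2$. Let $x=[\delta c^+]$ after the first update. The lemmas give $D_1+x\ge\kappa e$ and $D_2\ge\kappa x^3$. Since $e\le C$, it follows that $D_1+D_2\ge\kappa e^3$. The distance after both updates is
$$q^2e-qD_1-D_2\le q^2e-\kappa e^3 .$$
This is (8) with $n=2$ and $\nu=3$. Section A.5 now applies with $\|\cdot\|_*$ in place of $\|\cdot\|_t$. □

## C LOWER BOUND PROOFS

Both constructions use $\Delta_t=1$, $\tau_{\min}=\tau_{\max}$, $o=\frac12$ and $\mathbf Y=h$. The reference trajectory is zero, so relabeling does not reduce the discrepancy.

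### C.1 Proof of Proposition 1

*Step 1: Construction.* For a uniformly random binary signal $\mathbf X^{(k-1)}$, each entry of $\mathbf B_k^\top\mathbf X^{(k-1)}$ is odd with probability $\frac12$. Fix a signal for which at least half of the entries are odd. Put $\mathbf X^{(k)}=\mathbf B_k^\top\mathbf X^{(k-1)}$, and let the other inputs be zero.

Take $f=q/2$, $G_i=0$ and $G_z=2qh$. At order $k$, add the input filter $(\mathbf B_k^\top\mathbf X^{(k-1)}-\mathbf X^{(k)})\mathbf 1_H^\top$ to $G_z$. This term vanishes on the reference complex. We have
$$[\delta c^+]\le q\big([\delta h]+\tfrac12[\delta c]\big),\qquad[\delta h^+]\le\tfrac12[\delta c^+],$$
which gives A3′ with $\lambda=\frac12$.

In the perturbed run, every cell of order $k$ follows
$$c_{s+1}=\tfrac q2c_s+\tfrac12\tanh(q\tanh c_s+\xi),\qquad c_0=0,$$
and $|\xi|\ge\eta$ for at least $n_kH/2$ cells. The right side is odd in $(c_s,\xi)$ and increasing in both variables. It therefore suffices to treat $\xi=\eta>0$, in which case $c_s$ is nondecreasing.

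*Step 2: Scalar estimate.* For $x\ge0$ we have $x-x^3/3\le\tanh x\le x$. Together with $(x+y)^3\le4(x^3+y^3)$ for $x,y\ge0$, this gives
$$c_{s+1}\ge qc_s+\tfrac\eta2-\tfrac q6c_s^3-\tfrac23(q^3c_s^3+\eta^3)\ge qc_s+\tfrac\eta3-\tfrac52c_s^3 .$$
There are three cases.

- Suppose $c_t\le\frac25\eta^{1/3}$. Then $c_{s+1}\ge qc_s+\eta/6$ for $s<t$, so $c_t\ge\eta\Psi_t(q)/6$.
- Suppose $q>1$ and $c_t\le\frac25\sqrt{q-1}$. Then $c_{s+1}\ge(1+\frac35(q-1))c_s\ge\sqrt q\,c_s$ for $s<t$. Hence $\sum_{s<t}c_s^2\le c_t^2/(q-1)\le\frac4{25}$, and $\prod_{s<t}(1-\frac52c_s^2)\ge\frac35$. Unrolling $c_{s+1}\ge q(1-\frac52c_s^2)c_s+\eta/3$ gives $c_t\ge\eta\Psi_t(q)/5$.
- Otherwise, $c_t\ge\frac15\big(\eta^{1/3}+\sqrt{(q-1)_+}\big)$.

Let $\mu<2$ be the minimum in the statement. In all cases $c_t\ge\mu/6$, so $h_t=\frac12\tanh c_t\ge\mu/18$. Summing squares over $n_kH/2$ cells and using $18\sqrt2<26$ completes the proof. □

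**Remark C.1.** Replace $\tanh$ by the identity clipped to $[-1,1]$, which has the same bound and Lipschitz constant. At $q=1$, the construction then gives $c_t=t\eta/2$ until $c_t$ is of order one. Our upper bounds thus depend on the shape of the nonlinearities.

### C.2 Proof of Proposition 2

The two channels of the edge pass a signal back and forth. Each transfer takes $r$ steps and is linear up to an error of order $3^r$. Constants here depend on $r$ and $\gamma$.

*Step 1: Construction.* Let $f=\gamma$ and $g=\gamma^{-r}$. Divide time into phases of $r$ steps. In each phase, one edge channel is the *donor*, with memory $x$ and hidden value $h_x$. The other is the *receiver*, with memory $y$. The roles alternate between phases. All node pre-activations are zero.

Take $\mathbf B_{1,t}=\omega_t(-1,1)^\top$, where $\omega_t$ alternates between $1$ and $2$ with the phase. Then $\mathbf L^\downarrow_1$ alternates between $2$ and $8$. The hidden filter $\mathbf\Theta_0+\mathbf L^\downarrow_1\mathbf\Theta_1$ can therefore realize any two prescribed matrices, one in each phase. Using this filter for $G_z$ and the edge inputs for $G_i$, arrange that, in donor–receiver order,
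$$G_z=4g\gamma h_x\,(-1,1),\qquad\sigma(G_i)=\big(\tfrac1{2g},\tfrac12\big).$$

Add the injection $\mathbf B_{1,t}^\top\mathbf X_t^{(0)}$ to $G_z$. Both nodes carry the input $1/\omega_t$ in the receiver's channel and $0$ in the donor's, so the injection vanishes on the reference complex. Define
$$\widehat{\mathbf B}_{1,t}=\omega_t\big(\cos\eta\,(-1,1)^\top+\sin\eta\,(1,1)^\top\big).$$
This perturbation has relative size at most $\eta$ and leaves $\mathbf L_1^\downarrow$ unchanged. It adds $2\sin\eta$ to the receiver's $G_z$.

*Step 2: Jacobian products.* Consider the four edge coordinates in a product of reference Jacobians, evaluated at arbitrary states. The first factor applied maps $(\delta h,\delta c)$ to $\delta c^+$ with $\ell_1$ norm at most $4g$. After any factor, each $\delta h_j$ equals $\delta c_j$ times a number in $[0,\frac12]$. Every later factor therefore acts by
$$(\delta x,\delta y)\mapsto\gamma\big((1-a)\delta x,\ \delta y+ga\,\delta x\big)\qquad\text{for some }a\in[0,1].$$

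After $l$ steps of a phase, use the norm $\gamma^{-l}(|\delta x|+|\delta y|/g)$. It does not increase within the phase. At $l=r$ it equals $g|\delta x|+|\delta y|$, which dominates the initial norm $|\delta y|+|\delta x|/g$ of the next phase. All weights lie in $[1/g,g]$, so the later factors together have $\ell_1$ norm at most $g^2$.

Restoring the hidden coordinates costs a factor $\frac32$, and passing to $\ell_2$ costs a factor $2$. The total is $12g^3$. The node cells are decoupled and their products have norm at most $2$. Hence A3 holds with $q=1$ and $\varrho=12g^3$.

*Step 3: Accumulation.* Let $\phi(x)=\tanh(2g\gamma\tanh x)/(2g\gamma)$. The perturbed run satisfies
$$x^+=\gamma\,(x-\phi(x)),\qquad y^+\ge\gamma\,(y+g\phi(x))+\kappa\eta .$$
For $x\ge0$ we have $\phi(x)\ge0$ and $0\le x-\phi(x)\le Cx^3$, so both memories stay nonnegative.

Let $x_n$ be the donor's value at the start of phase $n$. At the end of that phase, the donor holds at most $Cx_n^{3^r}$. Moreover, $gx^++y^+\ge\gamma(gx+y)+\kappa\eta$ at every step, and $g\gamma^r=1$. Therefore
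$$x_{n+1}\ge x_n+\kappa\eta-Cx_n^{3^r}.$$
The sequence is bounded by $(1-\gamma)^{-1}$, which forces $C(\sup_nx_n)^{3^r}\ge\kappa\eta$. Since $\frac12\tanh x\ge\kappa x$ on this range, the proposition follows. □

## D GENERALIZATION PROOF

We prove Corollary 1. The preceding arguments apply unchanged on the finite time interval $\{0,\dots,T\}$.

*Step 1: Parameter sensitivity.* Section A.5 uses the perturbed update only through (9) and the invariance of $\mathfrak S_0$. If $\|\theta-\theta'\|_2\le\epsilon\le1$, the pre-activations change by at most $C\epsilon$ in $\|\cdot\|$. So (9) holds with $\epsilon$ in place of $\eta$. The change of readout adds at most $C\epsilon$. Hence
$$\|\mathbf Y_T(\theta)-\mathbf Y_T(\theta')\|\le C\min\{\epsilon\Psi_T(q),\ \epsilon^{1/\nu}+s_q\}.$$
For arbitrary $\theta,\theta'\in\Theta$, the left side is at most $C$.

*Step 2: Covering.* Let $0<v\le1$. If $v\ge s_q$, take $\epsilon=v^\nu$. If $v<s_q$, then $q-1>v^{\nu-1}$ and $\Psi_T(q)\le q^Tv^{1-\nu}$, and we take $\epsilon=q^{-T}v^\nu$. In both cases the outputs differ by at most $2Cv$.

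The set $\Theta$ has an $\epsilon$-net of size at most $(1+2D_\Theta/\epsilon)^d$. The sup-norm covering numbers of the loss class thus satisfy
$$\log\mathcal N\big(2CL_\ell\sqrt m\,v\big)\le d\log(1+2D_\Theta v^{-\nu})+dT\log q\cdot\mathbf 1\{v<s_q\}.$$
A single function suffices for $v\ge1$.

*Step 3: Integration.* The entropy integral (Dudley, 1967) bounds the Rademacher complexity $\mathfrak R_M$ by a numerical constant times $M^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx$. Hence
$$\mathfrak R_M\le CL_\ell\sqrt{md/M}\,\Big(\sqrt{\log(2+D_\Theta)}+s_q\sqrt{T\log q}\Big).$$
For losses in $[0,B_\ell]$, with probability at least $1-\delta$ the gap $\mathcal R-\widehat{\mathcal R}_M$ is uniformly at most $2\mathfrak R_M+B_\ell\sqrt{\log(1/\delta)/(2M)}$ (Mohri et al., 2018). □

## E LIMITATIONS AND FUTURE WORK

The constant $A$ comes from o-minimality and is not computed, and the multiplicative constants are not optimized. Proposition 1 holds on a fixed complex, whereas Proposition 2 uses periodic incidence weights. Whether A3 gives a universal exponent for time-independent operators remains open.

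Our hypotheses concern the whole invariant box. A Lipschitz inequality for one pair of trajectories alone does not permit the shifts used in the proofs. We have not tested whether trained models satisfy A3 with $q$ close to one.
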